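\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spl}{\operatorname{sp}}
\newcommand{\Nt}{N_{\mathrm{test}}}
\newcommand{\Nm}{N_{\mathrm{mean}}}
\newcommand{\Ns}{N_{\mathrm{scan}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Samples Does a Bias Audit Need?\\
Minimax Detectability at Every Purity, Separation, and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probe that finds no demographic signal in a language model is informative only if the audit had enough samples. Hai and Li modeled representations as a Gaussian mixture in which a fraction $\alpha$ of the inputs carries a marker of separation $s$. They derived the threshold $\alpha^*\approx2.05(z_{1-\delta}+z_{1-\gamma})/(s\sqrt n)$ for the AUC test of an optimal probe that is given in advance. We determine the sample size of the best of \emph{all} audits, including the cost of learning the probe in dimension $d$. It is of order $N(\alpha,s,d)$ when the covariance is known and $d+N(\alpha,s,d)$ when it is not. The function $N$ is explicit, and the upper and lower bounds match for every $(\alpha,s,d)$, with constants that depend only on the level and the power. The same formula gives the sample complexity of detecting a sparse Gaussian contamination of unknown direction, a question raised by Laurent, Marteau, and Maugis-Rabusseau. We also find exact constants in two regimes. For a given probe the optimal threshold is $(z_{1-\delta}+z_{1-\gamma})/\sqrt{n\sinh(s^2/4)}$, strictly below the AUC threshold. For a learned probe with known covariance and $d\to\infty$, the budget is $4\sqrt{2d}\,(z_{1-\delta}+z_{1-\gamma})/(\alpha s)^2$ throughout the phase in which comparing class means is the cheaper way to learn.
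\end{abstract}

\begin{IEEEkeywords}
Bias probing, detectability, minimax testing, sample complexity, sparse mixtures.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} auditor receives a corpus in which one sentence in a hundred mentions a demographic group. She extracts hidden states with a few thousand coordinates, trains a probe, and obtains a held-out AUC close to $1/2$. She must now decide what to report. Would a different statistic have found a signal in the same scores? Did she have enough data to train the probe at all? How large a corpus would settle the matter?

Hai and Li \cite{hai} proposed to answer such questions by a power analysis. Their detectability theorem \cite[Thm.~4]{hai}, on which their audit procedure rests, gives the critical purity
\begin{equation}\label{eq:old}
\alpha^*\approx\frac{2.05\,(z_{1-\delta}+z_{1-\gamma})}{s\sqrt n}
\end{equation}
for weak separation, and a threshold of order $n^{-1/2}$ for strong separation. The calculation concerns one statistic, the empirical AUC, and takes the optimal probe as given. Other statistics may therefore succeed below the threshold, and an auditor who has to learn the probe may fail above it. This paper removes both restrictions and determines how large the two effects are.

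\subsection{What the theory says}
\emph{(1) Sample complexity (Theorem~\ref{thm:main}).} Up to constants, the optimal budget for $s\ge2$ is
\[
\Nt+\min\{\Nm,\Ns\},
\]
plus $d$ if the covariance is unknown. The first term pays for testing a known direction. The minimum pays for finding a direction, either by comparing class means or by searching for the rare marked samples. For $s<2$ the displayed expression is replaced by $\Nm$. No logarithmic factor is lost in any regime.

\emph{(2) Phases (Corollaries~\ref{cor:reg} and~\ref{cor:phase}).} At bounded separation, learning the probe multiplies the budget implied by \eqref{eq:old} by $\sqrt d$. At large separation the budget falls to order $1/\alpha$, whereas the AUC test needs order $1/\alpha^2$. In between, the boundary combines the mean-comparison boundary with the Ingster--Donoho--Jin boundary at effective sample size $n/d$.

\emph{(3) Constants (Theorems~\ref{thm:given} and~\ref{thm:mean}).} For a given probe, the factor $2.05/s$ in \eqref{eq:old} improves to $\sinh(s^2/4)^{-1/2}$, which is optimal. For a learned probe we find the exact limiting power in the mean-comparison phase.

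\subsection{Contributions}
\begin{itemize}
\item A lower bound against all audits. It rests on a pointwise likelihood inequality that covers every scale of overlap between two candidate directions (Lemma~\ref{lem:point}).
\item A matching audit, which trains linear probes and tests them on held-out data. Its level is guaranteed in finite samples for every feature distribution. The main step is an analysis of a likelihood search with unknown mean and covariance (Proposition~\ref{prop:lik}).
\item The resulting phase diagram, and exact constants in two regimes.
\end{itemize}

\section{Related Work}

\subsection{Probing as a hypothesis test}
The model and the view of auditing as power analysis are due to \cite{hai}. Using a classifier to reduce a multivariate two-sample problem to a univariate one goes back to Friedman \cite{friedman}. Kim, Ramdas, Singh, and Wasserman \cite{kim} give the exact high-dimensional minimax power for two Gaussian classes, which is the case $\alpha=1$. Theorem~\ref{thm:mean} extends their low-signal formula to mixtures, using a statistic of Bai--Saranadasa type \cite{bai}.

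\subsection{Sparse mixture detection}
Ingster \cite{ingster} and Donoho and Jin \cite{dj} found the one-dimensional detection boundary. Cai and Wu \cite{caiwu} treat general null laws through the Hellinger distance, and Huang \cite{huang} treats two samples. In $d$ dimensions, Verzelen and Arias-Castro \cite{vac} study mixing weights bounded away from $0$ and $1$. Laurent, Marteau, and Maugis-Rabusseau \cite{lmm} allow small weights. For identity covariance and \emph{bounded} separation they prove the rate $\alpha s\asymp d^{1/4}/\sqrt n$, and in their Section~4 they ask how the dimension enters in the sparse regime. Corollary~\ref{cor:cont} answers this question.

\subsection{Sparse structure in Gaussian matrices}
After transposition, our data matrix has a sparse rank-one mean. For such a model, Jin, Ke, and Wang \cite{jkw} find the testing boundary at the level of polynomial exponents. Their diagram already shows the competition between averaging and scanning, and a change of shape at $d=n^{2/3}$. Related results determine the critical signal \emph{amplitude} up to constants, for sparse principal components \cite{br} and recently for all submatrix shapes \cite{kc}. Results of these kinds do not determine the sample budget: when $s^2\asymp\log(1/\alpha)$, a constant factor in $s$ changes the budget by a power of $1/\alpha$. With unknown covariance the problem is related to finding a planted vector in a random subspace \cite{mw}.

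Our lower bound uses the conditional second-moment method \cite{bi,banks}, and the exact constant uses an $L^2$ argument in the manner of Janson \cite{janson}. The subset search in Proposition~\ref{prop:sparse} adapts the scans of \cite{br,jkw}.

\section{Problem Setup and Preliminaries}

\subsection{Generative model}
Fix a purity $\alpha\in(0,1]$ and a smallest separation of interest $s>0$, and put $a=s/2$. The auditor observes $n$ i.i.d.\ pairs $(X_i,Y_i)\in\R^d\times\{\pm1\}$ with uniform labels. The alternative is Assumption~1 of \cite{hai}, with Mahalanobis separation $2a'\ge s$.

\begin{assumption}[Mixed-purity alternative]\label{ass}
For some $\mu\in\R^d$, $\Sigma\succ0$, unit vector $\theta$, and $a'\ge a$,
\[
X=\mu+\Sigma^{1/2}(a'MY\theta+\varepsilon),
\]
where $Y$, $M\sim\mathrm{Bernoulli}(\alpha)$, and $\varepsilon\sim\cN(0,I_d)$ are independent.
\end{assumption}
A sample is \emph{marked} if $M=1$ and \emph{neutral} otherwise. The marks are not observed.

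\subsection{Auditing task}
Fix $\delta,\gamma>0$ with $\delta+\gamma<1$. An \emph{audit} is a possibly randomized test that rejects with probability at most $\delta$ whenever $X$ is independent of $Y$, whatever the law of $X$. It may depend on $(\alpha,s,d)$. Let $n^*$ be the least $n$ for which some audit has power at least $1-\gamma$ against every law in Assumption~\ref{ass}. Let $n^*_\Sigma$ be the same quantity when $\Sigma$ is revealed and $\mu,\theta,a'$ are not. Both count training and test samples together.

\subsection{Notation}
Throughout, $Z\sim\cN(0,1)$, $z_q=\Phi^{-1}(q)$, and $\spl(x)=\log(1+e^x)$. Put
\[
L=\log(e/\alpha),\qquad g=\tfrac12a^2+\log\alpha,\qquad k(x)=\E\spl(x+aZ).
\]
The budget depends on three numbers, obtained from one-dimensional Gaussian integrals:
\begin{equation}\label{eq:hJ}
h=k'(g),\qquad J=k(g),\qquad
\lambda=\log\Big(1+\frac{\min\{a^2,L\}}{1+J}\Big).
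\end{equation}
For small $\alpha$, the variable $g+aZ$ is essentially the posterior log-odds that a marked sample is marked, given $\theta$. Thus $h$ is the fraction of marked samples that can be recognized, and $J$ is the average evidence that a marked sample supplies. The number $\lambda$ will be the evidence needed per unknown coordinate of $\theta$. Constants in $\lesssim$ and $\asymp$ depend only on $(\delta,\gamma)$ unless stated otherwise.

\section{Theory}
The proofs are in Appendices~\ref{app:scalar}--\ref{app:const}.

\subsection{Sample complexity: the minimax budget}
Define
\[
\Nt=\frac1{\alpha h},\qquad
\Nm=\frac{\sqrt d}{\alpha^2a^2},\qquad
\Ns=\frac{(d-1)\lambda}{\alpha J},\qquad
N=\begin{cases}\Nm,&s<2,\\ \Nt+\min\{\Nm,\Ns\},&s\ge2.\end{cases}
\]

\begin{theorem}[Minimax detectability]\label{thm:main}
There are constants $0<c_1<c_2$, depending only on $(\delta,\gamma)$, such that for every $\alpha\in(0,1]$, $s>0$, and $d\ge1$,
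\[
c_1N\le n^*_\Sigma\le c_2N,\qquad\qquad c_1(d+N)\le n^*\le c_2(d+N).
\]
The lower bounds hold even for tests whose level is controlled only when $X$ is Gaussian.
\end{theorem}

An unknown covariance therefore has a purely additive cost. The audit that attains the bound uses linear probes, but when markers are rare and strong it reads the tail of the probe score. This is the source of its advantage over the AUC, which an extreme score can move only through its rank.

\subsection{Phases: when dimension hurts and when separation helps}
\begin{corollary}[Weak and strong markers]\label{cor:reg}
If $s\le s_0$, then $N\asymp\sqrt d/(\alpha s)^2$, with constants depending on $s_0$. If $s^2\ge16\log(e/\alpha)$, then
\[
N\asymp\frac1\alpha+\min\Big\{\frac{\sqrt d}{\alpha^2s^2},\ \frac{d\log(e/\alpha)}{\alpha s^4}\Big\}.
\]
\end{corollary}
The first statement recovers the rate of \cite{lmm}. In the second regime, once $s^4\ge d\log(e/\alpha)$, an audit with known covariance needs only a bounded expected number of marked samples.

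\begin{corollary}[Phase diagram]\label{cor:phase}
Let $\alpha=n^{-\beta}$, $d=\lceil n^\nu\rceil$, and $s^2=8r\log n$, with fixed $\beta\in(0,1)$, $\nu\in[0,1)$, and $r>0$. Put $\beta^*=\max\{\frac12-\frac\nu4,\ \beta_{\mathrm{scan}}\}$, where
\[
\beta_{\mathrm{scan}}=\begin{cases}
\frac{1-\nu}2+r,&r\le\frac{1-\nu}4,\\[2pt]
2\sqrt{r(1-\nu)}-r,&\frac{1-\nu}4\le r\le1-\nu,\\[2pt]
1-\nu,&r\ge1-\nu.
\end{cases}
\]
Then $n/n^*\to\infty$ if $\beta<\beta^*$, and $n/n^*_\Sigma\to0$ if $\beta>\beta^*$.
\end{corollary}
At $\nu=0$ this is the boundary of \cite{ingster,dj}. Theorem~\ref{thm:main} also covers the unlabeled problem of \cite{lmm}.

\begin{corollary}[Gaussian contamination]\label{cor:cont}
The sample complexity of testing $\cN(0,I_d)$ against $(1-\alpha)\cN(0,I_d)+\alpha\,\cN(\vartheta,I_d)$, with $\vartheta$ unknown and $\|\vartheta\|\ge s/2$, is of order $N$, uniformly in $(\alpha,s,d)$.
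\end{corollary}

\subsection{Exact constants: given and learned probes}
The \emph{minimax power} is the supremum over audits of the worst-case power. First take the setting of \cite{hai}, in which the auditor is handed the optimal score $a'MY+Z$, up to an unknown increasing affine map.

\begin{theorem}[Given probe]\label{thm:given}
Fix $s,\tau>0$ and let $\alpha=\tau/\sqrt{n\sinh(s^2/4)}$. As $n\to\infty$, the minimax power tends to $\Phi(\tau-z_{1-\delta})$. The critical purity is thus
\[
\alpha^*\sim\frac{z_{1-\delta}+z_{1-\gamma}}{\sqrt{n\sinh(s^2/4)}}.
\]
\end{theorem}
This is a local asymptotic normality calculation of the classical kind \cite{vdv}, and it permits a direct comparison. At fixed $s$, the detection condition of \cite[Thm.~4]{hai} gives a threshold that is larger by the factor
\[
\frac{\sqrt{\sinh(s^2/4)}}{\sqrt3\,\big(2\Phi(s/\sqrt8)-1\big)}>\sqrt{\pi/3}.
\]
The factor tends to $\sqrt{\pi/3}$ as $s\to0$, so the constant $2.05$ becomes $2$. It is about $3.6$ at $s=4$ and grows exponentially in $s^2$.

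\begin{theorem}[Learned probe]\label{thm:mean}
Let $\Sigma$ be known and $d\to\infty$. Let $(\alpha,s)$ vary so that either $s<2$, or $s\ge2$ and $\Nm/\Ns\to0$. If $n\alpha^2s^2/(4\sqrt{2d})\to\tau\in(0,\infty)$, the minimax power tends to $\Phi(\tau-z_{1-\delta})$. Hence
\[
n^*_\Sigma\sim\frac{4\sqrt{2d}\,(z_{1-\delta}+z_{1-\gamma})}{\alpha^2s^2}.
\]
\end{theorem}
The hypothesis holds for every fixed $s$, and it also allows $s$ to grow.

\section{Discussion}

\subsection{Guidelines for practitioners}
\emph{(1) Count the training data.} Meeting \eqref{eq:old} does not make a null result conclusive when the probe was learned from a comparable amount of data of the same purity. \emph{(2) Read the tail.} When markers are rare and strong, the AUC can need quadratically more samples than necessary. \emph{(3) State what is assumed about the covariance.} If $n<d$ and $\Sigma$ is unrestricted, no audit has worst-case power above its level (Appendix~\ref{app:lower}). This limits what a null result can certify. It does not affect the validity of a detection.

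\subsection{Limitations}
The power guarantees rely on the Gaussian model with a midpoint neutral cluster, and the purity is treated as known. The constants in Theorem~\ref{thm:main} are not optimized. The two probes that attain $\Ns$ use exhaustive search, and we do not claim that this term can be attained in polynomial time. The paper contains no experiments.

\section{Conclusion}
In the mixed-purity model, the number of samples needed for a conclusive audit is determined up to constants at every purity, separation, and dimension. It is the sum of a testing cost, the smaller of two learning costs, and a cost of $d$ for an unknown covariance.

\appendices

\section{Scalar Estimates}\label{app:scalar}
Write $R=a^2/(1+J)$, so that $\lambda\le\log(1+R)$.

\begin{lemma}\label{lem:k}
Let $a\ge1$.
\begin{enumerate}
\item[(i)] The function $k$ is increasing, convex, and log-concave, with $k'\le\min\{1,k\}$ and $x_+\le k(x)\le\spl(x+a^2/2)$. In particular, $k(x-y)/k(x)$ is nondecreasing in $x$ for $y>0$.
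\item[(ii)] $\E[\spl(x+aZ)^2]\le2k(x)^2/k'(x)$.
\item[(iii)] $\frac14\min\{1,\alpha e^{a^2/2}\}\le h\le J\le\min\{\alpha e^{a^2},2a^2,4a^2h\}$. Hence $\frac13\le R\le a^2$ and $\lambda\gtrsim a^{-2}$.
\item[(iv)] If $a^2\ge4L$, then $h\asymp1$, $J\asymp a^2$, and $\lambda\asymp L/a^2$.
\item[(v)] If $a^2\le BL$ with $B\ge2$, then $\alpha\le e^{1-a^2/B}$, $J\ge\alpha e^{a^2/B}/(4e)$, and $\log\frac43\le\log(1+R)\le B\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\spl$ is increasing and convex, and $\spl'\le\min\{1,\spl\}$. It is log-concave because $\spl\cdot\spl''\le(\spl')^2$ reduces to $\spl(x)\le e^x$. Gaussian convolution preserves these properties; for log-concavity see \cite{prekopa}. The bounds on $k$ follow from Jensen's inequality.

(ii) Since $(\spl^2)'\le2\spl$, the left side is at most $2\int_0^\infty k(x-y)\,dy$. Log-concavity gives $k(x-y)\le k(x)e^{-yk'(x)/k(x)}$.

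(iii) Restricting to $Z\ge0$ gives $h\ge\frac12\spl'(g)\ge\frac14\min\{1,e^g\}$. Since $g\le a^2/2$, log-concavity gives $h/J\ge k'(a^2/2)/k(a^2/2)\ge1/(4a^2)$. The rest follows from (i).

(iv) Here $g\ge a^2/4$. Apply (i) and (iii).

(v) The hypothesis says $\alpha e^{a^2/B}\le e$, so $\min\{1,\alpha e^{a^2/2}\}\ge\alpha e^{a^2/B}/e$. Also $\lambda\ge\log(1+R/B)\ge B^{-1}\log(1+R)$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $H$ be nondecreasing and $c$-Lipschitz. The law $Q\propto e^H\,d\cN(0,1)$ is stochastically smaller than $\cN(c,1)$, and $\log\E e^{H(Z)}\le\E H(Z+c)$.
\end{lemma}
\begin{proof}
The density of $Q$ relative to $\cN(c,1)$ is proportional to the nonincreasing function $e^{H(z)-cz}$. This gives the first claim. For the second, $\log\E e^{H(Z)}=\E_QH-\mathrm{KL}(Q\|\cN(0,1))\le\E_QH$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}
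Put $\ell_b(x)=1-\alpha+\alpha e^{bx-b^2/2}$ and $\Lambda(\rho)=-\log(1-\rho^2)\ge\rho^2$.

\subsection{A pointwise likelihood inequality}
\begin{lemma}\label{lem:point}
There is a function $G\ge0$ such that, for all $x\in\R$ and $|\rho|<1$,
\[
\log\ell_{a\rho}(x)\le\alpha a\rho x+G(x)\Lambda(\rho).
\]
It satisfies $\E G(a+Z)\lesssim\alpha a^2$ if $a<1$, and $\E G(a+Z)\lesssim J/\lambda$ if $a\ge1$.
\end{lemma}
\begin{proof}
We always have
\[
\log\ell_{a\rho}(x)\le\alpha(e^{a\rho x}-1)\le\alpha a\rho x+\alpha a^2\rho^2x^2e^{|a\rho x|}.
\]
This settles $a<1$. For $a\ge1$ use it when $|\rho|\le a^{-2}$. When $|\rho|\ge a^{-2}$, use $0\le\alpha a\rho x+\alpha a^3|x|\rho^2$ instead. The inequality of the lemma then holds with $G=G_0+G_1$, where
\[
G_0(x)=\alpha\big(a^2x^2e^{|x|/a}+a^3|x|\big),\qquad
G_1(x)=\sup_{a^{-2}\le|\rho|<1}\frac{\spl(\log\alpha+a\rho x-a^2\rho^2/2)}{\Lambda(\rho)},
\]
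and an empty supremum is $0$. We have $\E G_0(a+Z)\lesssim\alpha a^4$. Moreover
\begin{equation}\label{eq:a4}
\alpha a^4\lesssim J/\lambda .
\end{equation}
For $a^2\ge4L$ this follows from Lemma~\ref{lem:k}(iv) and $\alpha L\le1$. Otherwise it follows from $J\gtrsim\alpha e^{a^2/4}$ and $\lambda\le\log(1+a^2)$.

For $x=a+Z$ and $|\rho|\le t\le1$, the numerator in $G_1$ is at most $\spl(g-\frac12a^2(1-t)^2+at|Z|)$. Call the expectation of this bound $A(t)$. By symmetry of $Z$ and Jensen's inequality,
\begin{equation}\label{eq:At}
A(t)\le2\log(1+\alpha e^{a^2t}),\qquad A(t)\le2k\big(g-\tfrac12a^2(1-t)^2\big).
\end{equation}

\emph{Case $a^2\ge4L$.} Summing over the shells $2^{-j-1}<|\rho|\le2^{-j}$ gives
\[
\E G_1(a+Z)\le8a^4\sum_{y=2^{-j}a^2\ge1}\frac{\log(1+\alpha e^y)}{y^2}.
\]
A term with $y\le L/2$ is at most $e^{1-L/2}y^{-2}$, and a term with $y>L/2$ is at most $2/y$. The total is $\lesssim a^4/L\asymp J/\lambda$.

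\emph{Case $a^2<4L$.} The range $|\rho|\le\frac18$ contributes at most $a^4A(\frac18)\le2\alpha a^4e^{a^2/8}\lesssim J/\lambda$. Let $R_0$ be a large absolute constant. If $R\le R_0$, then $\lambda\lesssim1$, and the remaining range contributes at most $64A(1)\le128J$.

If $R>R_0$, put $t=1-R^{-1/8}$. Then $\Lambda(t)\ge\frac18\log R-\log2\gtrsim\lambda$, so the range $|\rho|\ge t$ contributes $\lesssim J/\lambda$. By \eqref{eq:At}, the range $\frac18<|\rho|<t$ contributes at most $128k(g-y)$, where
\[
y=\tfrac12a^2R^{-1/4}=\tfrac12(1+J)R^{3/4}\ge\max\{\tfrac12a^{3/2},\,2g_+\}.
\]
Lemma~\ref{lem:k}(i) gives
\[
\frac{k(g-y)}{J}\le\frac{k(g_+-y)}{k(g_+)}\le\frac{k(-a^{3/2}/4)}{k(0)}
\le\frac{\log2+a\,\E(Z-\sqrt a/4)_+}{a/\sqrt{2\pi}}\lesssim\frac1a\lesssim\frac1\lambda.\qedhere
\]
\end{proof}

\subsection{A conditional second moment}
Take $\mu=0$, $\Sigma=I$, $a'=a$, and $\theta$ uniform on the sphere. Let $\Prob_0$ be the null with $X\sim\cN(0,I)$. With $W_i=Y_iX_i$, the likelihood ratio of the data is $\mathcal L=\E_v\prod_i\ell_a(\ip v{W_i})$, where $v$ is uniform on the sphere. Put $w_i=\ip\theta{W_i}$ and, for $d\ge2$,
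\[
U=\frac{\alpha a}{\sqrt d}\sum_iM_iw_i,\qquad V=\frac1{d-1}\sum_iM_iG(w_i).
\]
Under the alternative,
\begin{equation}\label{eq:UV}
\E U=\frac n{\Nm},\qquad \operatorname{Var}U\le\frac n{\Nm}\cdot\frac{\alpha(1+a^2)}{\sqrt d},\qquad
\E V\lesssim\begin{cases}n/(\sqrt d\,\Nm),&a<1,\\ n/\Ns,&a\ge1.\end{cases}
\end{equation}
For $a\ge1$ we also have $\E|U|\le2n/\Nm$.

\begin{lemma}\label{lem:second}
Suppose that along a sequence of parameters $U\to\sqrt2\,\tau$ and $V\to0$ in probability, with $\tau\ge0$. Then there are functions $0\le\tilde{\mathcal L}\le\mathcal L$ of the data with $\E_0\tilde{\mathcal L}\to1$ and $\limsup\E_0\tilde{\mathcal L}^2\le e^{\tau^2}$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be generated by $\theta$, the marks, and the $w_i$ of the marked samples. Fix $v$ and put $\rho=\ip v\theta$. Given $\mathcal G$, the factors $\ell_a(\ip v{W_i})$ are independent. A neutral factor has mean $1$, and a marked factor has mean $\ell_{a\rho}(w_i)$. By Lemma~\ref{lem:point},
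\[
\E[\mathcal L\mid\mathcal G]\le\E_\rho\exp\big(U\sqrt d\,\rho+V(d-1)\Lambda(\rho)\big).
\]
The variable $\sqrt d\,\rho$ is symmetric and its even moments are at most those of $Z$. Hence $\E e^{x\sqrt d\rho}\le e^{x^2/2}$. Also $1-\rho^2\sim\mathrm{Beta}(p,\frac12)$ with $p=(d-1)/2$, and $p\,\mathrm B(p,\frac12)=\sqrt\pi\,\Gamma(p+1)/\Gamma(p+\frac12)$ increases in $p$. So for $0\le y<\frac12$,
\[
\E e^{y(d-1)\Lambda(\rho)}=\frac{\mathrm B(p(1-2y),\frac12)}{\mathrm B(p,\frac12)}\le\frac1{1-2y}.
\]
For $V<\frac14$, H\"older's inequality with weights $1-\sqrt V$ and $\sqrt V$ yields
\[
\E[\mathcal L\mid\mathcal G]\le\exp\Big(\frac{U^2}{2(1-\sqrt V)}\Big)(1-2\sqrt V)^{-\sqrt V}.
\]
Thus there are events $\mathcal A\in\mathcal G$, with probability tending to $1$, on which $\E[\mathcal L\mid\mathcal G]\le e^{\tau^2}+o(1)$. Let $\tilde{\mathcal L}$ be the density of $\Prob(\text{data}\in\cdot\,,\mathcal A)$ with respect to $\Prob_0$. Then $\E_0\tilde{\mathcal L}^2\le\E_0[\tilde{\mathcal L}\mathcal L]=\E[1_{\mathcal A}\mathcal L]\le e^{\tau^2}+o(1)$.
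\end{proof}

\subsection{Proof that $n^*_\Sigma\gtrsim N$}
If the bound fails, there is a sequence of parameters with $n/N\to0$ along which some test has level $\delta$ and power $1-\gamma>\delta$. We show that the total variation distance tends to $0$ along a subsequence, which is a contradiction. After passing to a subsequence, one of three cases holds.

\emph{(a) $a<1$ and $d=1$.} For fixed $\theta$ the $\chi^2$ divergence is $(1+\alpha^2(e^{a^2}-1))^n-1\le e^{2n\alpha^2a^2}-1\to0$.

\emph{(b) $a\ge1$ and $n/\Nt\to0$.} Fix $\theta$ and put $r=e^{aZ-a^2/2}$. The quantity $(\sqrt{1+\alpha(r-1)}-1)^2$ is at most $\alpha^2$ when $r<1$. When $r\ge1$ it is at most $\min\{\alpha r,\alpha^2r^2\}\le2\alpha r\cdot\frac{\alpha r}{1+\alpha r}$. By a change of measure its expectation is at most $\alpha^2+2\alpha h\le6\alpha h$. The squared Hellinger distance is subadditive, so the total variation distance is at most $\sqrt{6n\alpha h}\to0$.

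\emph{(c) $d\ge2$, $n/\Nm\to0$, and either $a<1$ or $n/\Ns\to0$.} By \eqref{eq:UV} and the bound on $\E|U|$, Lemma~\ref{lem:second} applies with $\tau=0$. Then $\E_0(\tilde{\mathcal L}-1)^2\to0$ and $\E_0(\mathcal L-\tilde{\mathcal L})\to0$. \hfill$\square$

\subsection{Proof that $n^*\ge d$}
Let $n\le d-1$. Take $\mu=0$, $\Sigma=I$, $a'=a$, and $\theta=e_1$, and write the data matrix as $[x\mid\mathbf Z]$. Under both hypotheses replace it by $[x+t\mathbf Z\xi\mid\mathbf Z]$, where $\xi\sim\cN(0,I_{d-1})$. For each $\xi$ this is an invertible linear change of features, so it preserves both hypotheses. Given $\mathbf Z$, the labels, and the marks, the first column is Gaussian with covariance $I+t^2\mathbf Z\mathbf Z^\top$. Its mean is $0$ under the null and $(aM_iY_i)_i$ under the alternative. Since $\mathbf Z\mathbf Z^\top$ is almost surely invertible, the total variation distance tends to $0$ as $t\to\infty$, by dominated convergence. The worst-case power is therefore at most $\delta$. Together with $n^*\ge n^*_\Sigma$, this gives $n^*\gtrsim d+N$. \hfill$\square$

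\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

\subsection{Conventions and the held-out test}
Split the sample into five blocks of $2m$ observations, with $m=\lfloor n/10\rfloor$. Each stage of a construction uses a fresh block, as $m$ observations or as $m$ pairs. The analysis is in the coordinates where $\mu=0$ and $\Sigma=I$. We write \emph{w.h.p.}\ for ``with probability at least $1-\gamma/100$''; each construction uses fewer than $100$ such events.

Four constants are chosen in order: $B$ large, $a_0$ large, $\alpha_0$ small, and $C$ large. Each may depend on $(\delta,\gamma)$ and on the earlier ones. Until the last subsection, implied constants do not depend on them.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] $\Prob(|\chi^2_j-j|>2\sqrt{jx}+2x)\le2e^{-x}$ \cite{lm}.
\item[(F2)] For $j\le m$, the singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}.
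\item[(F3)] The expected largest error of an $m$-sample empirical measure over half-spaces of $\R^d$ is $O(\sqrt{d/m})$. The unit sphere has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points \cite{vershynin}.
\item[(F4)] Let $\mathcal O_tH(z)=\E H(tz+\sqrt{1-t^2}\,\xi)$, with $\xi$ standard Gaussian in $\R^j$. Then $\|\sup_{|t|\le1}|\mathcal O_tH|\|_2\lesssim\|H\|_2$ in Gaussian $L^2$, with a constant independent of $j$. For $t\ge0$ this is Stein's maximal theorem \cite[Ch.~III]{stein} for the Ornstein--Uhlenbeck semigroup. Negative $t$ follows from $z\mapsto-z$.
\end{enumerate}

Given a score $\psi$ built from earlier blocks, the held-out test rejects when
\begin{equation}\label{eq:test}
\Big(\sum_{i=1}^mY_i\psi(X_i)\Big)^2>\frac3\delta\sum_{i=1}^m\psi(X_i)^2 .
\end{equation}
Under every null its level is at most $\delta/3$, by Markov's inequality conditionally on the scores. Define $\mathcal E(\psi)=(\E Y\psi)^2/\E\psi^2$. W.h.p.\ the first sum is $m\E Y\psi+O(\sqrt{m\E\psi^2})$ and the second is $O(m\E\psi^2)$. So the test rejects w.h.p.\ once $m\mathcal E(\psi)$ exceeds a constant depending on $(\delta,\gamma)$. We then call $\psi$ \emph{efficient}.

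The audit builds three scores and rejects if any of the three tests does. If a construction is undefined on the observed data, its score is set to $0$.

Some stages use the pair differences $\tilde X_j=(X_{2j-1}-X_{2j})/\sqrt2$, whose second-moment matrix is $\Gamma=I+\alpha a'^2\theta\theta^\top$. Taking $\theta$ as the first axis, write their data matrix as $\mathbf X=[w\mid\mathbf Z]$, where $\mathbf Z$ is standard Gaussian and independent of $w\in\R^m$. Put $\hat\Gamma=\mathbf X^\top\mathbf X/m$. If $m/(d+1/\alpha)$ is large, then w.h.p.
\begin{equation}\label{eq:Gam}
\tfrac12\Gamma\preceq\hat\Gamma\preceq2\Gamma .
\end{equation}
Indeed, $\|w\|^2$ has relative variance $O(1/(m\alpha))$, the cross term satisfies $\|\mathbf Z^\top w\|\lesssim\sqrt d\,\|w\|$ w.h.p., and (F2) controls $\mathbf Z^\top\mathbf Z$.

\subsection{The mean probe}
\begin{proposition}\label{prop:mean}
An efficient score can be built w.h.p.\ if $\Sigma$ is known and $m\ge C(\Nm+1/\alpha)$, or if $\Sigma$ is unknown and $m\ge C(\Nm+\sqrt d/\alpha+d)$.
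\end{proposition}
\begin{proof}
Use the labeled pairs $(\tilde X_j,Y_{2j-1})$ throughout, including in \eqref{eq:test}. The vector $Y_{2j-1}\tilde X_j$ has mean $\mu_W=\alpha a'\theta/\sqrt2$ and second moment $\Gamma$. Let $\bar W$ be its average on one block. Put $\psi(x)=\bar W^\top Ax$, where $A=I$ if $\Sigma$ is known and $A=\hat\Gamma^{-1}$ otherwise. The second score does not depend on the choice of coordinates.

Condition on $A$, and set $q=\mu_W^\top A\mu_W$ and $S=\|A^{1/2}\Gamma A^{1/2}\|_F$. As a function of $\bar W$, the quantity $\E Y\psi=\bar W^\top A\mu_W$ has mean $q$ and variance at most $qS/m$. The quantity $\E\psi^2$ has mean at most $qS+S^2/m$. So if $mq/S$ is large, then $m\mathcal E(\psi)\gtrsim mq/S$ w.h.p.

For known $\Sigma$ we have $q=\alpha^2a'^2/2$ and $S\le\sqrt d+\alpha a'^2$. For unknown $\Sigma$, \eqref{eq:Gam} gives $q\gtrsim\min\{\alpha^2a'^2,\alpha\}$ and $S\le2\sqrt d$. In both cases $mq/S\gtrsim C$.
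\end{proof}

\subsection{Reading the tail of a probe}
From now on $\alpha\le\alpha_0$ and $m\ge C/\alpha$. A linear probe is an increasing affine function of $x=\ip vX$ for some unit vector $v$. \emph{Standardize} it by mapping its empirical quartiles on a fresh block to $\pm z_{3/4}$. The distribution function of $x$ is within $\alpha$ of $\Phi$. By (F3), the standardized score is
\begin{equation}\label{eq:std}
\hat x=\sigma x+\mu',\qquad|\sigma-1|+|\mu'|\le\eta,
\end{equation}
where w.h.p.\ $\eta\lesssim\alpha+m^{-1/2}$ for a single probe. If $d/m$ is small, then w.h.p.\ $\eta\lesssim\alpha+\sqrt{d/m}$ for all probes at once.

Put $\psi_b(x)=\spl'(\log\alpha+bx-b^2/2)$ and $h_b=\E\psi_b(b+Z)$, so that $h_a=h$.

\begin{lemma}\label{lem:read}
Let $a_0\le b\le\sqrt{BL}$. Suppose the effective separation $b'=a'|\ip v\theta|$ satisfies $\E\psi_b(b'+Z)\ge h_b/2$. Then w.h.p.\ $\mathcal E(\psi_b(\hat x))\gtrsim\alpha h_b$.
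\end{lemma}
\begin{proof}
The value of $\mathcal E$ is unchanged by $Y\mapsto-Y$, so assume $x=b'MY+Z$. Put $\hat\psi(x)=\psi_b(\sigma x+\mu')$, which is increasing with values in $(0,1)$. The function $\log\psi_b$ is $b$-Lipschitz and $\eta\lesssim\sqrt\alpha$. For small $\alpha_0$ it follows that $e^{-1}\le\hat\psi/\psi_b\le e$ on $|x|\le b+3\sqrt L$. Also $\Prob(|Z|>3\sqrt L)\le\alpha^4$.

Since $\psi_b(x)\le\alpha e^{bx-b^2/2}$, we have $\E\psi_b(Z)\le\alpha$ and $\E\psi_b(Z)^2\le\alpha h_b$. Therefore
\begin{gather*}
q:=\E\hat\psi(b'+Z)\ge\E\hat\psi(\min\{b,b'\}+Z)\ge(h_b/2-\alpha^4)/e,\\
\E\hat\psi(Z)\le e\alpha+\alpha^4,\qquad \E\hat\psi(Z)^2\le e^2\alpha h_b+\alpha^4 .
\end{gather*}
By Lemma~\ref{lem:k}(iii), $h_b/\alpha\ge\frac14\min\{1/\alpha_0,e^{a_0^2/2}\}$, which is large. Hence $\E Y\hat\psi\ge\frac\alpha2(q-\E\hat\psi(Z))\ge\alpha q/4$ and $\E\hat\psi^2\le\E\hat\psi(Z)^2+\alpha q\lesssim\alpha q$. So $\mathcal E\gtrsim\alpha q\gtrsim\alpha h_b$.
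\end{proof}

\subsection{The subset probe}
\begin{proposition}\label{prop:sparse}
Let $\alpha\le\alpha_0$, $a'^2\ge BL$, and $m\ge C\alpha^{-1}(1+dL/a'^4)$. If $\Sigma$ is unknown, assume also $m\ge Cd$. Then an efficient score can be built w.h.p., without knowing $a'$.
\end{proposition}
\begin{proof}
It suffices to find a probe with $b'^2\ge2L$. Lemma~\ref{lem:read} then applies with $b=\sqrt{2L}$, for which $h_b\ge\frac14$. For $d=1$ every probe works, so let $d\ge2$.

Put $p=\lfloor\alpha m/4\rfloor$. Let $\mathcal U$ be the set of vectors in $\R^m$ with $p$ entries equal to $\pm p^{-1/2}$ and all others zero. Then $\log|\mathcal U|\lesssim pL$. Since $\Prob(|w_j|\ge a'/\sqrt2)\ge\alpha(1-\alpha)\ge\alpha/2$, w.h.p.\ some $u_*\in\mathcal U$ has $\ip w{u_*}^2\ge pa'^2/2$. Put $\zeta=\sqrt{dpL}+pL$. The hypotheses give
\begin{equation}\label{eq:zeta}
\zeta/(pa'^2)\lesssim C^{-1/2}+B^{-1}.
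\end{equation}

\emph{Known $\Sigma$.} Let $\hat u$ maximize $\|\mathbf X^\top u\|^2=\ip wu^2+\|\mathbf Z^\top u\|^2$ over $\mathcal U$, and take $v\propto\mathbf X^\top\hat u$. By (F1) and a union bound, w.h.p.\ $\|\mathbf Z^\top u\|^2=d-1+O(\zeta)$ for all $u\in\mathcal U$. By \eqref{eq:zeta}, $\ip w{\hat u}^2\ge pa'^2/4$. Hence
\begin{equation}\label{eq:beff}
b'^2\gtrsim a'^2\min\{1,pa'^2/d\}\gtrsim\min\{B,C\}\,L,
\end{equation}
and $b'^2\ge2L$ for large $B$ and $C$.

\emph{Unknown $\Sigma$.} Let $\Pi$ project onto the column space of $\mathbf X$. Let $\hat u$ maximize $\|\Pi u\|$ over $\mathcal U$, with ties broken by a fixed order. The probe is the least-squares coefficient vector $(c_0,c')$ defined by $c_0w+\mathbf Zc'=\Pi\hat u$. This construction does not depend on the choice of coordinates.

Put $\bar w=w/\|w\|$, $x_u=\ip{\bar w}u$, and $\mathbf Z_\perp=(I-\bar w\bar w^\top)\mathbf Z$. Let $\Pi'$ project onto the column space of $\mathbf Z_\perp$. Given $w$, we have $\|\Pi'u\|^2=(1-x_u^2)Q_u$ with $Q_u\sim\mathrm{Beta}(\frac{d-1}2,\frac{m-d}2)$, and so
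\[
1-\|\Pi u\|^2=(1-x_u^2)(1-Q_u).
\]
Write $Q_u$ as a ratio of $\chi^2_{d-1}$ and $\chi^2_{m-1}$ variables and apply (F1) to both. Since $pL/m\le\alpha L$ is small, w.h.p.\ $Q_u=\frac{d-1}{m-1}+O(\zeta/m)$ for all $u\in\mathcal U$. Here $\zeta/m\le\sqrt{\alpha L}+\alpha L$ is small, so $Q_u\le\frac12$. Consequently $x_{\hat u}^2\ge x_{u_*}^2-O(\zeta/m)$.

W.h.p.\ $\|w\|^2\lesssim m(1+\alpha a'^2)$, so $x_{u_*}^2\gtrsim\omega:=\min\{1,\alpha a'^2\}$. By \eqref{eq:zeta} and the preceding bound on $\zeta/m$, the ratio $\zeta/(m\omega)$ is small. Thus $x_{\hat u}^2\gtrsim\omega$.

The least-squares equation splits into
\[
\mathbf Z_\perp c'=\Pi'\hat u,\qquad c_0\|w\|=x_{\hat u}-\bar w^\top\mathbf Zc'.
\]
The first equation and (F2) give $\|c'\|^2\lesssim(d+\zeta)/m^2\lesssim1/m$. The vector $\mathbf Z^\top\bar w$ is standard Gaussian and independent of $(w,\mathbf Z_\perp)$, which determines $c'$. So w.h.p.\ $|\bar w^\top\mathbf Zc'|\lesssim m^{-1/2}$. This is negligible compared with $\sqrt\omega\ge\sqrt\alpha$. Therefore
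\[
\frac{c_0^2}{\|c'\|^2}\gtrsim\frac{m\omega}{(1+\alpha a'^2)(d+\zeta)}.
\]
If $\alpha a'^2\le1$, this gives \eqref{eq:beff} again. Otherwise it gives $b'^2\gtrsim1/\alpha$, so $b'^2\ge2L$ for small $\alpha_0$.
\end{proof}

\subsection{The likelihood probe}
When $a^2\lesssim L$, losing a constant fraction of the separation can be too costly. The direction has to be learned more precisely.

\begin{proposition}\label{prop:lik}
Let $\alpha\le\alpha_0$, $a\ge a_0$, $a'^2\le BL$, and $m\ge C(\Nt+\Ns)$. Then an efficient score can be built w.h.p., without knowing $\Sigma$ or $a'$.
\end{proposition}
\begin{proof}
\emph{Step 1 (construction).} The hypothesis and $J\ge h$ give
\[
m\alpha h\ge C,\qquad m\alpha J\ge C\big(1+(d-1)\lambda\big).
\]
We have $\lambda\gtrsim1/B$ and $\alpha J\le2\alpha a'^2\le2B\alpha L\le1$. For large $C$ it follows that $d/m\le\alpha J$ and that $d/m$ is small. So \eqref{eq:Gam} applies, and $\frac12I\preceq\hat\Gamma\preceq4I$.

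Whiten the observed features with $\hat\Gamma$, and take as probes the points of a net of the unit sphere, with mesh a small absolute multiple of $R^{-1/2}$. Let $\mathcal V$ be the set of their unit directions in the true coordinates. The change of coordinates has bounded condition number, so some $v_0\in\mathcal V$ satisfies $1-\ip{v_0}\theta\le1/(60R)$. By (F3) and Lemma~\ref{lem:k}(v), using two points when $d=1$,
\begin{equation}\label{eq:net}
\log|\mathcal V|\lesssim1+(d-1)\log(1+R)\lesssim(B/C)\,m\alpha J .
\end{equation}

Put $f(x)=\spl(\log\alpha+ax-a^2/2)$. Then $\log f$ is $a$-Lipschitz, and
\[
\E f(b+Z)=k(g+a(b-a)),\qquad\E\psi_a(b+Z)=k'(g+a(b-a)).
\]
Let $[x]$ denote $x$ clipped to $[-5a,5a]$, and put $\varphi(x)=f([x])-f(-5a)$. The function $\varphi$ is nonnegative and nondecreasing, and $f(x)1_{x\le5a}-\alpha\le\varphi(x)\le f(x)$. Standardize all probes on a second block. On a third block, select $\hat v\in\mathcal V$ maximizing
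\[
\hat F(v)=\sum_{i=1}^m\varphi\big(Y_i\,\hat x_v(X_i)\big).
\]
The final score is the one given by Lemma~\ref{lem:read} for $\hat v$, with $b=a$. It is efficient provided that
\begin{equation}\label{eq:goal}
\E\psi_a(a'\ip{\hat v}\theta+Z)\ge h/2 .
\end{equation}

For the analysis put $\bar a=\min\{a',3a\}$, $\bar g=g+a(\bar a-a)$, $\bar J=k(\bar g)\ge J$, and $T=m\alpha\bar J$. Lemma~\ref{lem:k}(ii) gives
\begin{equation}\label{eq:var}
\E[\spl(x+aZ)^2]\le2\bar J^2/h\qquad\text{for all }x\le\bar g .
\end{equation}

\emph{Step 2 (standardization error).} Put $F(v)=\sum_i\varphi(\ip v{W_i})$, with $W_i=Y_iX_i$. In \eqref{eq:std} we have $\eta\lesssim\alpha+\sqrt{\alpha J}$. Lemma~\ref{lem:k}(iii) and (v) then give $\eta(1+1/J)\lesssim ae^{-a^2/(2B)}$. Also $|[\sigma x\pm\mu']-[x]|\lesssim a\eta$ for all $x$. Since $\log f$ is $a$-Lipschitz and $f([x])\le\varphi(x)+\alpha$, all $v\in\mathcal V$ satisfy
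\begin{equation}\label{eq:pert}
|\hat F(v)-F(v)|\le\epsilon\,(F(v)+m\alpha),\qquad \epsilon\,(1+1/J)\lesssim a^3e^{-a^2/(2B)}.
\end{equation}
The last quantity is as small as we wish when $a_0$ is large.

\emph{Step 3 (neutral samples).} Let $K$ be the number of marked samples in the third block. W.h.p.\ $K\le1.01m\alpha$. Put $\Theta=(m-K)\E\varphi(Z)\le m\alpha$. By a change of measure,
\[
\E\big[e^{\varphi(Z)}-1-\varphi(Z)\big]\le\E\big[f(Z)(e^{f(Z)}-1)\big]=\alpha J .
\]
Hence $\log\E e^{y(\varphi(Z)-\E\varphi(Z))}\le y^2\alpha J$ for $|y|\le1$. Apply Chernoff's bound with $y=\pm0.005$, and take a union bound using \eqref{eq:net}. W.h.p., for every $v\in\mathcal V$, the neutral part of $F(v)$ is within $0.01T$ of $\Theta$.

\emph{Step 4 (marked samples at $v_0$).} Put $b_0=\bar a\ip{v_0}\theta\le3a$. Then $a(\bar a-b_0)\le(1+\bar J)/20$. Lemma~\ref{lem:k}(i) gives $k(\bar g-y)\ge\max\{e^{-y}\bar J,\bar J-y\}$ for $y\ge0$. Using the first bound when $\bar J\le1$ and the second otherwise, we get $\E f(b_0+Z)\ge0.9\bar J$. Lemma~\ref{lem:tilt}, applied to $H=\log f(b_0+\cdot)$, yields
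\[
\E\varphi(b_0+Z)\ge\E[f(b_0+Z)1_{Z\le2a}]-\alpha\ge0.9\,\Phi(a)\bar J-\alpha\ge0.89\bar J .
\]
The true shift $a'\ip{v_0}\theta$ is at least $b_0$, and $\varphi$ is nondecreasing. So the marked part of $F(v_0)$ dominates a sum with mean at least $0.89T$. By \eqref{eq:var}, that sum has variance at most $2T^2/(m\alpha h)$. W.h.p.\ it exceeds $0.88T$, and then
\[
F(v_0)\ge\Theta+0.87T .
\]

\emph{Step 5 (marked samples at bad directions).} Define $g_0<\bar g$ by $k(g_0)=\frac34\bar J$. Call $v$ \emph{bad} if $t=\ip v\theta$ satisfies
\[
g+a(a't-a)+\tfrac14a^2(1-t^2)\le g_0 .
\]
For a marked sample, $\ip v{W_i}=a't+tz_i+\sqrt{1-t^2}\,\xi_i$. Here $z_i$ is the noise along $\theta$, which is common to all $v$, and $\xi_i$ is an independent standard normal. As a function of $\xi_i$, the quantity $\frac14f(\ip v{W_i})$ is nondecreasing and $\frac14a\sqrt{1-t^2}$-Lipschitz. Put $H_0(z)=\spl(g_0+az)$. For bad $v$, Lemma~\ref{lem:tilt} gives
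\begin{equation}\label{eq:mgf}
\log\E\big[e^{f(\ip v{W_i})/4}\mid z_i\big]\le\tfrac14\,\mathcal O_tH_0(z_i).
\end{equation}
Given the marks, apply (F4) on $\R^K$ to the centered function $\sum_i(H_0(z_i)-\frac34\bar J)$. By \eqref{eq:var}, w.h.p.
\[
\sup_{|t|\le1}\sum_{i\text{ marked}}\mathcal O_tH_0(z_i)\le\tfrac34K\bar J+O\big(\bar J\sqrt{K/h}\big)\le0.8T .
\]
Condition on marks and $z_i$ for which this holds. By \eqref{eq:mgf}, the marked part of $F(v)$ at a bad $v$ exceeds $0.82T$ with probability at most $e^{-0.005T}$. By \eqref{eq:net} and Step~3, w.h.p.
\[
F(v)\le\Theta+0.83T\qquad\text{for every bad }v\in\mathcal V .
\]

\emph{Step 6 (the selected direction).} For bad $v$, Steps 4 and 5 and \eqref{eq:pert} give
\[
\hat F(v_0)-\hat F(v)\ge0.04T-\epsilon(4m\alpha+2T)>0 .
\]
So $\hat v$ is not bad. Put $t=\ip{\hat v}\theta$.

Suppose first that $a'\le3a$. Put $D=aa'(1-t)$, so that $g+a(a't-a)=\bar g-D$ and $\frac14a^2(1-t^2)\le D/2$. Since $\hat v$ is not bad, $k(\bar g-D/2)>\frac34\bar J$. Convexity gives $k(\bar g-D)\ge2k(\bar g-D/2)-\bar J\ge\bar J/2$. Log-concavity then gives
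\[
k'(\bar g-D)\ge\frac{k'(\bar g)}{k(\bar g)}\,k(\bar g-D)\ge\frac h2,
\]
which is \eqref{eq:goal}.

Suppose instead that $a'>3a$, so that $\bar g=g+2a^2$. Since $g\le a^2/2$, Lemma~\ref{lem:k}(i) gives
\[
\frac{k(g+a^2/4)}{\bar J}\le\frac{k(3a^2/4)}{k(5a^2/2)}\le\frac{5a^2/4+\log2}{5a^2/2}\le\frac34 .
\]
Thus $g_0\ge g+a^2/4$. Since $\hat v$ is not bad, $a't>a$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Combining the three probes}
Constants may now depend on $B,a_0,\alpha_0,C$. Let $m$ be a sufficiently large multiple of $N$ if $\Sigma$ is known, and of $d+N$ if it is not.

\emph{Case 1: $a\le a_0$ or $\alpha\ge\alpha_0$.} If $a<1$, then $N=\Nm\ge\sqrt d/\alpha$. If $1\le a\le a_0$, Lemma~\ref{lem:k}(iii) gives $h\le J\lesssim\alpha$ and $\lambda\gtrsim1$. Hence
\begin{equation}\label{eq:bounded}
\Nt+\Ns\gtrsim d/\alpha^2\ge\Nm\gtrsim\sqrt d/\alpha .
\end{equation}
If $a\ge1$ and $\alpha\ge\alpha_0$, the same lemma gives $\Nt+\Ns\gtrsim1+d/a^4\gtrsim\Nm$, and $\sqrt d/\alpha\lesssim d$. In each case $N\gtrsim\Nm+1/\alpha$ and $d+N\gtrsim\sqrt d/\alpha$. So Proposition~\ref{prop:mean} applies.

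In the remaining cases $a>a_0$ and $\alpha<\alpha_0$.

\emph{Case 2: $\Ns\le\Nm$.} Then $m$ is a large multiple of $\Nt+\Ns$. If $a'^2\le BL$, apply Proposition~\ref{prop:lik}. If $a'^2>BL$, then $L/a'^4\lesssim\min\{1,\lambda/J\}$. For $a^2\ge4L$ this follows from Lemma~\ref{lem:k}(iv). For $a^2<4L$ it follows from $L/a'^4\le1/L$, $J\le8L$, and $\lambda\gtrsim1$. So Proposition~\ref{prop:sparse} applies.

\emph{Case 3: $\Nm<\Ns$.} If $\Sigma$ is known, Proposition~\ref{prop:mean} applies because $\Nt\ge1/\alpha$. If $\Sigma$ is unknown and $\alpha a^2\le1$, it applies because $\sqrt d/\alpha\le\Nm$. If $\Sigma$ is unknown and $\alpha a^2>1$, then $a^2\ge4L$ and $\Ns\lesssim dL/(\alpha a^4)\le d\alpha L\le d$. So $m$ is a large multiple of $d+\Nt+\Ns$, and the argument of Case~2 applies.

This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Proofs of the Corollaries and of Theorems~\ref{thm:given} and~\ref{thm:mean}}\label{app:const}

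\subsection{Proofs of Corollaries~\ref{cor:reg}--\ref{cor:cont}}
For $2\le s\le s_0$, the computation \eqref{eq:bounded} gives $N\gtrsim\Nm$, and $\Nt\le4/\alpha^2$ gives the reverse bound. The second part of Corollary~\ref{cor:reg} follows from Lemma~\ref{lem:k}(iv).

In Corollary~\ref{cor:phase}, both $J/h$ and $\lambda$ are $n^{o(1)}$ by Lemma~\ref{lem:k}(iii). Also
\[
h\asymp\E\min\{1,e^{g+aZ}\}=\Phi(g/a)+\alpha e^{a^2}\Phi(-a-g/a),\qquad g=(r-\beta)\log n .
\]
The Gaussian tail estimate gives $\Nt=n^{E+o(1)}$, where
\[
E=\begin{cases}2\beta-2r,&r\le\beta/3,\\ (\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ \beta,&r\ge\beta .\end{cases}
\]
Since $E\le2\beta$, we obtain $N=n^{\min\{\nu/2+2\beta,\ \nu+E\}+o(1)}$. This exponent is strictly increasing in $\beta$ and equals $1$ at $\beta^*$. Finally, $d=o(n)$.

For Corollary~\ref{cor:cont}, the lower bound for $n^*_\Sigma$ used only the vectors $W_i$, which have exactly the stated laws. For the upper bound, draw independent signs $Y_i$ and audit the pairs $(Y_iW_i,Y_i)$. \hfill$\square$

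\subsection{Proof of Theorem~\ref{thm:given}}
\emph{No audit does better.} Take $a'=a$, and use the null with the same law of $x$ and independent labels. The likelihood ratio is $\prod_i(1+Y_i\pi(x_i))$, where
\[
\pi(x)=\frac{\alpha e^{-a^2/2}\sinh(ax)}{1-\alpha+\alpha e^{-a^2/2}\cosh(ax)} .
\]
Since $\E\sinh^2(aZ)=e^{a^2}\sinh(a^2)$, we have $n\E\pi^2\to\tau^2$ and $n\E|\pi|^3=O(n\alpha^3)\to0$. Taylor expansion and Lyapunov's theorem show that the log-likelihood ratio converges to $\cN(-\tau^2/2,\tau^2)$ under the null. The Neyman--Pearson lemma and Le Cam's third lemma \cite{vdv} bound the limiting power by $\Phi(\tau-z_{1-\delta})$.

\emph{The bound is attained.} Standardize the score as in \eqref{eq:std} on $\lfloor\sqrt n\rfloor$ samples. Then $\eta\to0$ in probability, uniformly in $a'$. Let $\psi(x)$ be $\sinh(ax)$ with $x$ clipped to a fixed interval $[-t,t]$. On the remaining samples, reject when $\sum_iY_i\psi(\hat x_i)$ exceeds the $(1-\delta)$-quantile of its distribution under independent uniform labels. This test has level $\delta$ under every null.

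Under the alternative, $\E\psi(\hat x)^2\to\E\psi(Z)^2$. By monotonicity, $\E Y\psi(\hat x)\ge(1-o(1))\,\alpha\,\E\psi(a+Z)$ for all $a'\ge a$. Since $\psi$ is bounded, the central limit theorem applies both to the statistic and to its quantile. The limiting power is at least
\[
\Phi\Big(\frac{\sqrt n\,\alpha\,\E\psi(a+Z)}{\sqrt{\E\psi(Z)^2}}-z_{1-\delta}\Big).
\]
As $t\to\infty$, $\E\psi(a+Z)\to e^{a^2/2}\sinh(a^2)$, so the fraction tends to $\tau$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mean}}
For $a\ge1$, \eqref{eq:a4} gives $a^2/\sqrt d\lesssim\Nm/\Ns$. So in all cases $a^2=o(\sqrt d)$, and $n\alpha\sim\tau\sqrt{2d}/(\alpha a^2)\to\infty$.

\emph{No audit does better.} Use the prior of Appendix~\ref{app:lower}. By \eqref{eq:UV}, Lemma~\ref{lem:second} applies. Put $S=(n\|\bar W\|^2-d)/\sqrt{2d}$, where $\bar W$ is the average of the $W_i$. Given the number $K$ of marked samples, $n\|\bar W\|^2$ is noncentral $\chi^2_d$ with noncentrality $K^2a^2/n=(1+o_P(1))\tau\sqrt{2d}$. So $S$ converges in law to $Z$ under the null and to $Z+\tau$ under the alternative.

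Put $\ell(x)=e^{\tau x-\tau^2/2}$ and $H=\min\{\ell,t\}$ for fixed $t>0$. Expanding the square gives
\[
\limsup\E_0\big(\tilde{\mathcal L}-H(S)\big)^2\le e^{\tau^2}-2\E H(Z+\tau)+\E H(Z)^2=\E\big(\ell(Z)-H(Z)\big)^2 .
\]
The right side tends to $0$ as $t\to\infty$. For every level-$\delta$ test $\chi$ and every $c>0$, we have $\E_0[\chi H(S)]\le c\delta+\E_0(H(S)-c)_+$. Take $c=\ell(z_{1-\delta})$ and let $t\to\infty$. The limiting power is at most $c\delta+\E(\ell(Z)-c)_+=\Phi(\tau-z_{1-\delta})$.

\emph{The bound is attained.} Whiten the features. For a sign vector $y$, let $u_y$ be the unit vector along $y-\bar y\mathbf 1$, or $0$ if $y$ is constant. Put
\[
S(y)=\frac{\|\sum_i(u_y)_iX_i\|^2-d}{\sqrt{2d}},
\]
which does not depend on $\mu$. Reject when $S(Y)$ exceeds the $(1-\delta)$-quantile of $S(y)$ over uniform $y$. This test has level $\delta$ under every null.

Under the alternative,
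\[
\sum_i(u_y)_iX_i=a'\ip{u_y}{(M_iY_i)_i}\,\theta+\sum_i(u_y)_i\varepsilon_i .
\]
The inner product is $(1+o_P(1))\alpha\sqrt n$ for $y=Y$, and $O_P(\sqrt\alpha)$ for an independent uniform $y$. Take any sequence $a'\ge a$. After passing to a subsequence, either $\alpha a'^2/\sqrt d\to0$ or this ratio is bounded away from $0$.

In the first case, let $y,y'$ be independent uniform sign vectors. Then $\ip{u_y}{u_{y'}}\to0$ in probability, so $(S(y),S(y'))$ converges to a pair of independent standard normals. The conditional distribution function of $S(y)$ given the data therefore has mean tending to $\Phi$ and variance tending to $0$ at each point. This is Hoeffding's argument \cite{hoeffding}, and it shows that the quantile tends to $z_{1-\delta}$ in probability. The noncentrality for $y=Y$ is at least $(1+o_P(1))\tau\sqrt{2d}$. So the limiting power is at least $\Phi(\tau-z_{1-\delta})$.

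In the second case the quantile is $O_P(\alpha a'^2/\sqrt d)$, while $S(Y)$ is of order $n\alpha\cdot\alpha a'^2/\sqrt d$. Since $n\alpha\to\infty$, the power tends to $1$. \hfill$\square$

\end{document}
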